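# Long-time tails and Rayleigh scattering in stationary harmonic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the damping of long sound waves in a stationary, uniformly elliptic, finite-range network can be deduced from the diffusion problem on the same network. Independence, mixing and weak disorder are not assumed. If averages of the heat flow over regions of size $R$ fluctuate at most like $R^{-\alpha/2}$, with $\alpha>2$, then the sound line, averaged over wave vectors, has width $O(k^{1+\alpha})$. For $\alpha=d\ge3$ this is the Rayleigh bound. Suppose further that the fluctuation bound holds for fourth moments, and that the long-time tail of the intermediate scattering function has a scaling limit with a Hölder spectral density. Then the averaged line is Lorentzian, and its width is given by that density on the dispersion curve. We verify both hypotheses for long-range correlated springs of small fixed contrast. Two examples show that the velocity autocorrelation function alone does not determine the damping.

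## I. Introduction

Unit masses at random sites $\mathbf r_i\in\mathbb R^d$, joined by springs $t_{ij}$, carry two dynamics:
$$\ddot u=-Hu,\qquad \dot n=-Hn,\qquad (Hu)_i=\sum_j t_{ij}(u_i-u_j).$$
The first describes sound, whose damping rate is expected to follow Rayleigh's law $k^{d+1}$. The second describes a random walk, whose velocity autocorrelation function (VAF) is expected to have a tail $Z(t)\propto-t^{-(d+2)/2}$ [3].

Ganter and Schirmacher [1] argued that these two statements are equivalent, since a single self energy $\Sigma(k,z)$ governs both. On this ground they rejected the $k^2$ damping proposed for Euclidean random matrices [2], and they checked their conclusion to second order in the inverse density. Grigera et al. [4] extended the cancellation to all orders of perturbation theory and found a further term:
$$|\mathrm{Im}\,\Sigma(k,E+i0)|\simeq\pi\,(a_1k^2E+a_2k^4)\,E^{d/2-1},\qquad E=\omega^2.\tag{1}$$

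The passage from diffusion to sound has a gap. The diffusion problem probes $\Sigma$ at a distance of order $k^2$ from the spectrum. The sound line depends on $\Sigma$ at the dispersion curve, at a distance of order $k^{d+2}$. Tauberian theorems do not resolve that scale.

Below we close this gap for uniformly elliptic networks, after averaging over wave vectors. The probabilistic hypotheses concern only the heat equation on diffusive scales. A fluctuation bound with exponent $\alpha>2$ implies that wave packets stay coherent for $o(k^{-\alpha})$ periods (Theorem 1). With fourth moments and a regular tail, the continuation to the dispersion curve gives the exact damping (Theorem 2). The tail is needed at finite $k$. For the VAF alone, both directions of the proposed equivalence fail (Sec. VI).

Fluctuations in the diffusion problem have been studied extensively [5–7]. For waves at fixed disorder, the closest results are those of Benoit and Gloria [8] and of Duerinckx, Gloria and Ruf [9]. The expansions of [9] apply to continuum Gaussian media of any contrast and have higher accuracy than ours. They are valid for at most $k^{-\alpha/2}$ periods, which is the square root of our time. The kinetic theories [10] treat weak disorder that is independent or Gaussian.

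Our method has other sources. Averaging over energy replaces independence in the work of Deift and Killip [11], and in that of Denisov and Safronov on oscillating potentials [12]. The commutator estimate is in the spirit of Mourre theory and spectral averaging [13], and its weight is analogous to Alinhac's ghost weight [14]. Here the commutator acts on the wave vector of the incident wave, and the errors are estimated in the trace per unit volume.

## II. Formalism

### A. Networks and hypotheses

Let $d\ge2$. The sites and the symmetric springs $t_{ij}\ge0$ are jointly stationary, with site density $\rho$. We assume the following, with deterministic constants.

- The sites are $r_0$-separated, and every ball of radius $R_0$ contains one.
- The springs have bounded strength and bounded range.
- Two sites at distance at most $4R_0$ are joined by a path of boundedly many springs, each of strength at least $t_0>0$.

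This is what we mean by uniformly elliptic and of finite range. Lattices are included after a uniform random shift. The constants $c,C$ depend only on the ensemble, and inner products are linear in the second argument.

Let $\mathfrak h$ be the Hilbert space of stationary functions on the sites, normed by the mean square per site. The operator $H_k=e^{-ik\cdot\mathbf r}He^{ik\cdot\mathbf r}$ is bounded on $\mathfrak h$ and entire in $k$. The characteristic function of a walk started at site $i$ is
$$\psi_{k,s}(i)=(e^{-sH_k}1)(i)=\sum_j[e^{-sH}]_{ij}\,e^{ik\cdot(\mathbf r_j-\mathbf r_i)} .$$
Its mean $F(k,s)=\langle1,\psi_{k,s}\rangle$ is the intermediate scattering function. For real $k$,
$$F(k,s)=\int_0^\infty e^{-s\omega^2}\nu_k(d\omega),$$
where the probability measure $\nu_k$ is the sound line. The VAF is $Z(t)=-d^{-1}\langle\mathbf v,e^{-tH_0}\mathbf v\rangle$, with drift $\mathbf v(i)=\sum_jt_{ij}(\mathbf r_j-\mathbf r_i)$.

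**Hypothesis $(\mathrm H_{\alpha,n})$**, for $n=2$ or $4$. For each $K\ge1$,
$$\Big\|R^{-d}\sum_ie^{-|\mathbf r_i|^2/R^2}\psi_{k,s}(i)-\text{its mean}\Big\|_{L^n(\mathbb P)}\le C_KR^{-\alpha/2}$$
whenever $s\ge1$, $k\in\mathbb C^d$, $|k|\le K/\sqrt s$ and $R\ge\sqrt s/K$.

The central limit scaling is $\alpha=d$.

**Hypothesis (T).** Put $F_\kappa(t)=F(\kappa k,t/\kappa^2)$. For each real $k\ne0$, as $\kappa\to0$ and locally uniformly in $t>0$,
$$F_\kappa(t)\to e^{-t\,k\cdot Dk},\qquad 
\kappa^{-\alpha}\partial_t^2\log F_\kappa(t)\to\int_0^\infty e^{-t(E-k\cdot Dk)}\,m(k,E)\,dE .$$
Here $D$ is positive definite, and $m\ge0$ is locally Hölder continuous on $\{k\ne0,\ E>0\}$.

In an isotropic medium $\partial_t^2\log F=-k^2Z(t)+O(k^4)$, so (T) describes the long-time tail at finite wave vector. The prediction (1) corresponds to $\alpha=d$, with $\pi m$ equal to its right side.

### B. Results

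For $\kappa\le|k|\le2\kappa$ define the sound frequency $\Omega(k)$ by
$$e^{-s\Omega(k)^2}=F(k,3s)/F(k,2s),\qquad s=(c_3/\kappa)^2,$$
where $c_3$ is a small constant fixed in Sec. IV. Let $\mathrm{Av}_\kappa$ denote the average over this shell.

**Theorem 1.** *Assume $(\mathrm H_{\alpha,2})$ with $\alpha>2$. Then $|Z(t)|\le Ct^{-1-\alpha/2}$. For small $\kappa$ and $0<\varepsilon\le\kappa$,*
$$\mathrm{Av}_\kappa\ \nu_k\big(|\omega-\Omega(k)|>\varepsilon\big)\le C\big(\kappa^2+\kappa^{1+\alpha}/\varepsilon\big).\tag{2}$$
*Consequently, for $t\ge1/\kappa$,*
$$\mathrm{Av}_\kappa\big\|\cos(t\sqrt{H_k})1-\cos(t\Omega(k))\big\|^2\le C\big(\kappa^2+\kappa^{1+\alpha}t\big).\tag{3}$$
*For $\alpha=2$ the same holds with a factor $\log(1/\kappa)$ in (2) and (3).*

**Theorem 2.** *Assume $(\mathrm H_{\alpha,4})$ and (T), with $\alpha>2$. Put*
$$\Gamma(k)=\frac{\pi\,m(k,k\cdot Dk)}{2\sqrt{k\cdot Dk}} .$$
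*There is a bounded real function $\Xi$ such that, for every $\tau\ge0$ and every integrable $g$ on $\{1\le|k|\le2\}$,*
$$\lim_{\kappa\to0}\int g(k)\int e^{-i\tau\kappa^{-1-\alpha}(\omega-\Omega(\kappa k))}\,\nu_{\kappa k}(d\omega)\,dk=\int g(k)\,e^{-\tau(\Gamma(k)+i\Xi(k))}\,dk .$$

Thus the mean amplitude of a wave packet decays exponentially at rate $\Gamma$. By (T), $m(bk,b^2E)=b^{2+\alpha}m(k,E)$, so $\Gamma$ is homogeneous of degree $1+\alpha$. If the tail has the form (1), the inverse mean free path is
$$1/\ell=2\Gamma/\sqrt D=\pi(a_1D+a_2)\,D^{d/2-2}\,|k|^{d+1}.$$

### C. Covariant operators

A uniformly bounded random operator $Y$ on $L^2(\mathbb R^d)$ is *covariant* if translating the network translates $Y$. Its fibres $Y_k=e^{-ik\cdot\mathbf r}Ye^{ik\cdot\mathbf r}$ act on $L^2(\mathbb P)$, the space of stationary fields. We write $p$ for $-i\nabla$ on $L^2(\mathbb R^d)$ and $q$ for $-i\nabla$ on stationary fields, so that $h(p)_k=h(k+q)$.

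The *symbol* $Y_k1$ determines $Y$. The mean $\mathbb EY$ is the Fourier multiplier with symbol $\langle1,Y_k1\rangle$. Up to normalization, $\mathrm{Tr}\,Y=\int\langle1,Y_k1\rangle\,dk$ is the trace per unit volume [15]. Its Schatten norms satisfy
$$\|Y\|_2^2=\int\|Y_k1\|^2dk,\qquad\|XYX'\|_2\le\|X\|\,\|Y\|_2\,\|X'\| .\tag{4}$$

Let $\beta$ be the $L^2$-normalized indicator of the ball of radius $r_0/4$. Then $\iota u=\sum_iu_i\,\beta(\cdot-\mathbf r_i)$ embeds functions on the sites isometrically in $L^2(\mathbb R^d)$. For $0<r\le c$ we have the Poincaré inequality
$$\|u\|\le C\|1_{|p|\le r}\,\iota u\|+Cr^{-1}\langle u,Hu\rangle^{1/2}.\tag{5}$$

To prove it, interpolate $u$ by a partition of unity. This gives $\tilde u$ with $\iota u=\tilde u\cdot\iota1$ and $\|\nabla\tilde u\|^2\le C\langle u,Hu\rangle$. Take a Schwartz function $\vartheta\ge0$ with $\vartheta(0)>0$ and Fourier support in the unit ball, and put $\vartheta_r=r^d\vartheta(r\,\cdot)$. Then $\vartheta_r*\iota1\ge c$, and
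$$\|\vartheta_r*\iota u-\tilde u\,(\vartheta_r*\iota1)\|\le Cr^{-1}\|\nabla\tilde u\|.$$
This proves (5). Replacing integrals by expectations gives (5) on $\mathfrak h$, with $k+q$, $\iota_k$ and $H_k$ in place of $p$, $\iota$ and $H$, for real $k$.

Finally, let $\mu_{k,s}=\sum_i\psi_{k,s}(i)\delta_{\mathbf r_i}-\rho F(k,s)$. For $h\in C_c^\infty$ and $r,|k|\le K/\sqrt s$, hypothesis $(\mathrm H_{\alpha,n})$ gives
$$\|h(q/r)\mu_{k,s}\|_{L^n(\mathbb P)}\le C_{h,K}\,r^{\alpha/2}.\tag{6}$$
Indeed, $h(q/r)$ divided by the Gaussian filter of radius $R=1/r$ is convolution with a function of bounded $L^1$ norm. The centered part of $\iota_k\psi_{k,s}$ is $\hat\beta(k+q)\mu_{k,s}$, so it obeys (6) too.

## III. Dressed plane waves

In Secs. III–V we assume $(\mathrm H_{\alpha,2})$ with $\alpha\ge2$. We first show that a plane wave evolved by the heat flow is nearly an eigenfunction.

### A. The tail

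**Lemma 1.** *Let $\theta_s=F(k,2s)/F(k,s)$ and $\phi_s=\psi_{k,2s}-\theta_s\psi_{k,s}$. For $s\ge1$ and complex $|k|\le c_0/\sqrt s$,*
$$\|\phi_s\|\le C|k|\,s^{1/2-\alpha/4}.$$

*Proof.* Put $\mathcal E(u)=\langle u,H_0u\rangle$. For bounded $k$,
$$|\langle u,(H_k-H_0)u\rangle|\le C|k|\,\mathcal E(u)^{1/2}\|u\|+C|k|^2\|u\|^2 .$$
So $H_k+C|k|^2$ is uniformly sectorial. For bounded $|k|^2s$ this gives
$$\|e^{-sH_k}\|\le C,\qquad \mathcal E(e^{-sH_k}u)\le C\|u\|^2/s .\tag{7}$$
By the Schwarz lemma, $|F(k,s)-1|\le C|k|\sqrt s$. We choose $c_0$ so that $|F(k,js)-1|\le1/10$ for $j\le4$.

Each $\phi_s$ has mean zero, and
$$\phi_{2s}=e^{-sH_k}\tilde\phi,\qquad\tilde\phi=(e^{-sH_k}+\theta_s)\phi_s+(\theta_s^2-\theta_{2s})\psi_{k,s}.$$
Taking the mean of $\phi_{2s}$ gives $|\theta_s^2-\theta_{2s}|\le C\|\phi_s\|$, hence $\|\tilde\phi\|\le C\|\phi_s\|$.

Apply (5) in the fibre $k=0$, with $r=K/\sqrt s$, and use (6) and (7). For $s\ge CK^2$ we obtain
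$$\|\phi_{2s}\|\le C_Ks^{-\alpha/4}+CK^{-1}\|\phi_s\|.$$
Fix $K$ with $C/K\le2^{-1-\alpha/4}$. Induction over dyadic times gives $\|\phi_s\|\le Cs^{-\alpha/4}$. Since $\phi_s$ is analytic in $k$ and vanishes at $k=0$, the Schwarz lemma supplies the factor $|k|\sqrt s$. ∎

At $k=0$ we have $\nabla_k\phi_s=i\int_s^{2s}e^{-s'H_0}\mathbf v\,ds'$. Hence $s^2|Z(4s)|\le Cs^{1-\alpha/2}$, which is the VAF bound of Theorem 1.

For real $k$ we have $\|\phi_{s'}\|^2\ge c\,\nu_k(1\le s'\omega^2\le2)$ and $\int\omega^2d\nu_k\le Ck^2$. Summing over dyadic $s'\in[1,s]$ gives
$$\nu_k(s\omega^2\ge1)\le Ck^2,\tag{8}$$
with an extra factor $\log s$ if $\alpha=2$.

### B. The dressing operator

From now on $s$ is large and lengths are measured in units of $\sqrt s$. Constants do not depend on $s$. Put
$$\lambda=s^{-\alpha/4},\qquad T=\iota e^{-sH}\iota^*,\qquad A=1-T .$$
Let $\lambda_*=\lambda$ if $\alpha>2$, and $\lambda_*=\lambda\sqrt{\log(1/\lambda)}$ if $\alpha=2$.

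By (7), $T_k$ is bounded and analytic on a fixed complex ball. Moreover
$$T_k^j1=\hat\beta(k)\,\iota_k\psi_{k,js},\qquad f_j(k):=\langle1,T^j_k1\rangle=\rho\,\hat\beta(k)^2F(k,js),$$
and $\hat\beta(k)$ tends to a positive constant. Define $\epsilon=1-f_3/f_2$, which equals $1-e^{-s\Omega^2}$ on the shell.

For small real $k\ne0$, apply (5) in the fibre $k$ to $\psi_{k,2s}$, with $r=|k|/2$. The filter excludes $q=0$, so the first term on the right is $O(\lambda)$ by (6). Hence
$$ck^2\le\int s\omega^2e^{-4s\omega^2}d\nu_k\le F(k,2s)-F(k,3s).$$
Also $\epsilon(0)=0$, and $\epsilon$ is bounded and analytic. So there are constants $c_1>0$ and $0<c_2\le1/2$ with
$$\epsilon(k)\ge c_1k^2,\qquad\nabla^2\epsilon(k)\ge c_1\qquad(|k|\le4c_2).$$
Outside this ball we extend $\epsilon$ to a bounded function with bounded derivatives and $\epsilon\ge c_1c_2^2$.

Let $P=1_{|p|\le c_2}$. Let $0\le\chi\le1$ be smooth, supported in $|p|\le c_2$, and equal to $1$ for $|p|\le c_2/2$. The dressing operator and its residual are
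$$W=T\,(\chi f_2^{-1/2})(p),\qquad\mathcal R=AW-W\epsilon(p).$$

We say that $Y=YP$ has *size* $\Lambda$ if $\|\partial_k^lY_k1\|\le C_l\Lambda$ for all $k$ and all orders $l$. We call $Y=PYP$ *regular* if
$$\|1_{|q|\le r}\,\partial_k^lY_k1\|\le C_l\,\lambda\,r^{\alpha/2}\qquad(0<r\le1).$$
Regularity expresses that forward scattering is weak.

**Lemma 2.**

(a) *$\mathcal R$ has size $\lambda$.*

(b) *Let $\chi_1,\chi_2$ be supported in $|p|\le c_2$, with bounded derivatives. For each $j\geq1$, the operator $\chi_1(p)(T^j-\mathbb ET^j)\chi_2(p)$ is regular. In particular,*
$$W^*W=\chi^2(p)+B_0,\qquad W^*AW=(\chi^2\epsilon)(p)+B_1,$$
*with $B_0$ and $B_1$ regular and self-adjoint.*

(c) *There are $0<\delta<c_1c_2^2/4$, a smooth function $h$ equal to $1$ on $[0,\delta/2]$, and a covariant $X=1_{|p|\le c_2/2}X$, such that $\|X\|\le C$ and $\|h(A)-WX\|_2\le C\lambda$.*

(d) *Under $(\mathrm H_{\alpha,4})$, $\|\mathcal R^*\mathcal R\|_2\le C\lambda^{4/3}$.*

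*Proof.* (a) Lemma 1 gives $(T_k-\theta_s)T_k1=O(\lambda)$ on a complex ball. It also gives $f_3/f_2-\theta_s=\langle1,e^{-sH_k}\phi_s\rangle/F(k,2s)=O(\lambda)$. Now use Cauchy's estimates.

(b) The symbol is $\chi_1(k+q)\hat\beta(k+q)\mu_{k,js}\,\hat\beta(k)\chi_2(k)$. Use (6) and Cauchy's estimates.

(c) Let $\Pi$ be the spectral projection of $A$ on $[0,\delta]$. Its range lies in that of $\iota$, and $sH\le2\delta$ there. For small $\delta$, (5) with $r=c_2/2$ gives $\|u\|\le C\|\chi(p)u\|$ on this range. Applying this to $Tu$ yields $\Pi WW^*\Pi\ge c\,\Pi$.

Thus $X_0=W^*\Pi(\Pi WW^*\Pi)^{-1}\Pi$ is bounded, and $\Pi WX_0=\Pi$. Take $h$ vanishing on $[\delta,\infty)$. By (a) and Duhamel's formula in the Fourier representation of $h$,
$$\|h(A)W-Wh(\epsilon(p))\|_2\le C\lambda .$$
Since $h(A)=h(A)WX_0$, we can take $X=h(\epsilon(p))X_0$.

(d) By (6), the symbols in (b) and their derivatives are $O(\lambda)$ in $L^4(\mathbb P)$. A Fourier series in $k$ writes each such operator as $\sum_{z\in\mathbb Z^d}u_ze^{iz\cdot p}P$, with stationary fields satisfying $\sum\|u_z\|_{L^4}\le C\lambda$. Since $\|uP\|_4^4\le\mathrm{Tr}(P|u|^4P)\le C\,\mathbb E|u|^4$, these operators have Schatten 4-norm $O(\lambda)$.

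The operator $\mathcal R^*\mathcal R$ is a sum of such operators and of its mean, which is $O(\lambda^2)$. So $\|\mathcal R^*\mathcal R\|_4\le C\lambda$. By (a), $\|\mathcal R^*\mathcal R\|_1\le C\lambda^2$. Hölder's inequality gives (d). ∎

## IV. The scattered wave

A scattered wave travels at an angle to the incident pulse, and therefore falls behind it. We now turn this observation into an estimate.

### A. Coordinates

Write the group velocity as $\nabla\epsilon(k)=\zeta\mathbf n$, with $|\mathbf n|=1$. We use $(\zeta,\mathbf n)$ as coordinates on the shell, which is now $c_3\le|k|\le2c_3$.

A *cell* is a set $\zeta=\zeta_0-\sigma x$ with $|x|\le1$ and $\mathbf n$ arbitrary, where $\zeta_0\asymp c_3$ and $\sigma\ll c_3$. Boundedly many half-cells $|x|<1/2$ cover the shell. We take $c_3$ so small that $\epsilon\le\delta/4$ on all cells.

On a cell, define
$$L=\frac{A_k-\epsilon(k)}\zeta,\qquad L_0=\frac{\epsilon(k+q)-\epsilon(k)}\zeta=\mathbf n\cdot q+\frac{\Theta(k,q)}\zeta .$$
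For $|q|\le2c_2$ we have $\Theta\ge c_1q^2/2$ and $|\partial_k^l\Theta|\le C_lq^2$. Moreover $\partial_xL_0=\sigma\zeta^{-2}(\Theta-\zeta\partial_\zeta\Theta)$. So we can fix $c_3$ small enough that
$$\partial_xL_0\ge c\sigma q^2,\qquad|\partial_x^lL_0|\le C_l\sigma^lq^2\quad(l\ge1).\tag{9}$$

We omit the index $k$ on fibres. A family $f=(f_k)$ on the cell is extended by zero to $x\in\mathbb R$ and normed in $L^2(dx\,d\mathbf n;L^2(\mathbb P))$. Sobolev norms refer to $x$.

Call $f$ *tame* if it is the symbol of a covariant operator of norm at most $C$. By (4),
$$\|Yf\|\le C\|Y\|_2\qquad\text{for tame }f.\tag{10}$$
This inequality takes the place of independence.

For $0<\eta\le1$, the total wave, the scattered wave and the source are
$$u=-i\eta(L-i\eta)^{-1}W1,\qquad v=u-W1,\qquad b=LW1=\mathcal R1/\zeta .$$
They satisfy $Lu=i\eta v$ and $Lv=i\eta v-b$. Since
$$u_k=\int_0^\infty\eta\zeta\,e^{-\eta\zeta t+it\epsilon(k)}\,(e^{-itA}W)_k1\;dt$$
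and $\zeta\asymp\zeta_0$ on the cell, $u$ and $v$ are tame.

Put $w=Xv$ and write
$$v=Ww+y .$$
Then $w$ and $L_0w$ are tame, and $\|w\|\le C\|v\|\le C$. We claim that
$$\|y\|\le C\lambda,\qquad\|L_0w\|\le C(\lambda+\eta\|v\|).\tag{11}$$
For the first bound, write $y=(1-h(A))v+(h(A)-WX)v$. We have $v=-(L-i\eta)^{-1}b$, and $L\ge c$ on the range of $1-h(A)$. So the first term is $O(\lambda)$. The second is $O(\lambda)$ by (10). The other bound in (11) follows from (10) and the identity
$$L_0w=W^*(Lv-Ly-\mathcal Rw/\zeta)-B_0L_0w .$$

### B. The weight

The operator $\xi=-i\partial_x$ measures position relative to the pulse, with $\xi<0$ behind it. For $1\le M\le\infty$ let
$$\gamma_M(\xi)=\big(1+\mathrm{dist}(\xi,[0,M])\big)^{-1}.$$
Fix $g_0\in C_c^\infty(-1,1)$ equal to $1$ on $[-\tfrac12,\tfrac12]$.

**Proposition 3.** *For $\sigma$ small and fixed, and all $0<\eta\le1$,*
$$\eta\|g_0v\|^2+\big\|\gamma_\infty|q|\,g_0w\big\|^2\le C\lambda_*^2 .$$

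In the proof we multiply $v,w,y,b$ by $g_0$, which preserves the relations among them. We work with $\gamma=\gamma_M$ for finite $M$, with constants independent of $M$. Put
$$\mathcal G=G_0+\int_{-\infty}^\xi\gamma^2,\qquad S=\big\|\gamma|q|w\big\|,$$
where the constant $G_0$ is chosen below. Operator families are extended to $x\in\mathbb R$ by replacing $x$, in the formula for $\zeta$, with a function in $C_c^\infty$ that equals $x$ on $[-1,1]$.

The weight satisfies $|\mathcal G(\xi+\mu)-\mathcal G(\xi)|\le(1+|\mu|)^3\gamma(\xi)\gamma(\xi+\mu)$. So for a family $Y(x)=\text{const}+\int\hat Y(\mu)e^{i\mu x}d\mu$,
$$\|\gamma^{-1}[\mathcal G,Y]f\|\le\int(1+|\mu|)^3\,\|\gamma\hat Y(\mu)f\|\,d\mu .\tag{12}$$
In particular $[\mathcal G,L]$ and $[\mathcal G,W]$ are bounded, and $\|[\mathcal G,L_0]w\|\le CS$.

**Lemma 4.** *If $Y$ has size $\Lambda$, then $\|\gamma^{-1}[\mathcal G,Y]w\|\le C\Lambda$.*

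*Proof.* Let $Y(\mathbf r,\mathbf r')$ be the kernel of $Y$. Define a stationary field $N$ by
$$N(\mathbf r')^2=\int(1+|\mathbf r-\mathbf r'|)^{2d+10}\,|Y(\mathbf r,\mathbf r')|^2\,d\mathbf r .$$
Stationarity and Plancherel's theorem in $k$ give $\mathbb EN^2\le C\Lambda^2$.

By Cauchy–Schwarz, $\|(\partial_k^lY_k)f\|\le C\|Nf\|$ for $l\le5$ and all $k$. Hence $\|\hat Y(\mu)w\|\le C(1+|\mu|)^{-5}\|Nw\|$. As $w=Pw$ is tame, (10) gives $\|Nw\|\le C\|NP\|_2\le C\Lambda$; here one first truncates $N$ and then uses monotone convergence. Insert this in (12). ∎

### C. Proof of Proposition 3

We test the equation for $v$ against
$$\Phi=W\mathcal Gw+\mathcal Gy=\mathcal Gv-[\mathcal G,W]w .$$
By Lemma 2(b), $W^*LW=\chi^2L_0+U$ with $U=(B_1-\epsilon(k)B_0)/\zeta$. Since $\chi^2w=w$,
$$\mathrm{Im}\langle\Phi,Lv\rangle=\mathrm{Im}\langle\mathcal Gw,L_0w\rangle+\mathrm{Im}\langle\mathcal Gw,Uw\rangle+\mathrm{Im}\langle\mathcal Gy,Ly\rangle+\mathrm{Im}\langle y,[\mathcal G,LW]w\rangle .$$

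*The free term.* Only the values of $L_0$ on $[-1,1]$ enter. By (9), there
$$L_0=L_0(0)+x\,\partial_xL_0(0)+\sigma^2q^2\varrho(x,q),$$
where $\varrho$ extends to a function of compact support in $x$ with bounded $x$-derivatives. Since $[\mathcal G,x]=-i\gamma^2$, (12) gives
$$\mathrm{Im}\langle\mathcal Gw,L_0w\rangle\le-(c\sigma-C\sigma^2)S^2 .$$
We fix $\sigma$ so that the bracket is positive.

*The disorder term.* For $B=B_0$ or $B_1$, define $Q^j$ and $B'$ by the symbols
$$Q^j_k1=\frac{-iq_j}{q^2+\lambda^2}B_k1,\qquad B'_k1=\frac{\lambda^2}{q^2+\lambda^2}B_k1 .$$
These operators are integrals of translates of $B$ against real integrable kernels, so they are bounded and self-adjoint. Comparing symbols gives $B_k=i\sum_j[q_j,Q^j_k]+B'_k$.

By regularity,
$$\|(q^2+\lambda^2)^{-1/2}\partial_k^lB_k1\|^2\le C_l\lambda^2\Big(1+\int_0^1\frac{r^{\alpha-1}dr}{r^2+\lambda^2}\Big)\le C_l\lambda_*^2 .\tag{13}$$
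So $Q^j$ has size $\lambda_*$ and $B'$ has size $\lambda\lambda_*$. Therefore $U=i\sum_j[q_j,Q_U^j]+U'$, with self-adjoint families of these sizes. Lemma 4 gives
$$\mathrm{Im}\langle\mathcal Gw,Uw\rangle=\mathrm{Re}\sum_j\langle q_jw,[\mathcal G,Q^j_U]w\rangle+\frac1{2i}\langle w,[\mathcal G,U']w\rangle\le C\lambda_*(S+\lambda).$$

*The remainder terms.* We have $\mathrm{Im}\langle\mathcal Gy,Ly\rangle=\frac1{2i}\langle y,[\mathcal G,L]y\rangle=O(\lambda^2)$. From $LW=WL_0+\mathcal R/\zeta$ we get
$$[\mathcal G,LW]w=[\mathcal G,W]L_0w+W[\mathcal G,L_0]w+[\mathcal G,\mathcal R/\zeta]w .$$
By (11) and Lemma 4, its inner product with $y$ is at most $C\lambda(\lambda+\eta\|v\|+S)$ in modulus.

*The source.* The equation $Lv=i\eta v-b$ gives a second expression:
$$\mathrm{Im}\langle\Phi,Lv\rangle=\eta\,\mathrm{Re}\langle\Phi,v\rangle-\mathrm{Im}\langle w,\mathcal GW^*b\rangle-\mathrm{Im}\langle y,\mathcal Gb\rangle .$$
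Commutators do not depend on $G_0$, so we can fix $G_0$ with $\mathrm{Re}\langle\Phi,v\rangle\ge\|v\|^2$.

We have $W^*b=g_0U1$ and $\mathcal G\le\mathcal G/\gamma\le C(1+\xi^2)$. By (13), the second term is at most $C\lambda_*(S+\lambda)$ in modulus. The third is $O(\lambda^2)$ by (11) and Lemma 2(a).

*Collecting terms.* The two expressions yield
$$\eta\|v\|^2+cS^2\le C\lambda_*(S+\lambda_*+\eta\|v\|).$$
Young's inequality and the monotone limit $M\to\infty$ prove the proposition. ∎

### D. Proof of Theorem 1

The vector $W_k1$ has norm one. The spectral measure of $L$ in this vector is the law of
$$a=\frac{e^{-s\Omega^2}-e^{-s\omega^2}}\zeta\qquad\text{under}\qquad\tilde\nu_k=\frac{e^{-2s\omega^2}\nu_k}{F(k,2s)} .\tag{14}$$
So $\|v_k\|^2=\int a^2(a^2+\eta^2)^{-1}d\tilde\nu_k$.

For $s\omega^2\le1$ we have $\nu_k\le C\tilde\nu_k$ and $|a|\ge c\sqrt s\,|\omega-\Omega|$. Take $\eta=c\sqrt s\,\varepsilon$. By Proposition 3, this range of $\omega$ contributes at most $C\lambda_*^2/\eta$ to the left side of (2). For $\alpha>2$ that is $C\kappa^{1+\alpha}/\varepsilon$, and for $\alpha=2$ it has an extra logarithm. The remaining range is covered by (8).

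Finally, (3) follows by integrating (2) against $2t^2\varepsilon\,d\varepsilon$ over $0<\varepsilon<1/t$. ∎

## V. The line shape

We now prove Theorem 2. Take $\eta=\hat\eta\lambda^2$ with $\hat\eta>0$ fixed, and put $\bar u_k=\langle W_k1,u_k\rangle$. Then $|\bar u_k|\le1$, and
$$\langle b_k,u_k\rangle=i\eta(\bar u_k-1).\tag{15}$$
We shall express the left side through a self energy taken at a fixed distance $\eta_0\in(0,1]$ from the spectrum:
$$\Sigma_{\eta_0}(k)=\lambda^{-2}\langle b_k,(L-i\eta_0)^{-1}b_k\rangle .$$
A quantity is *negligible* if, after division by $\lambda^2$, it vanishes when first $s\to\infty$ and then $\eta_0\to0$. Let $g$ be real, supported in a half-cell, and with bounded derivatives.

### A. The mean wave

Put $\Psi=i\eta_0(L+i\eta_0)^{-1}b$, so that $b=\Psi+L\Psi/(i\eta_0)$. Proposition 3 at $\eta=\eta_0$ gives $\|g\Psi\|\le C\lambda\sqrt{\eta_0}$.

Since $Lu=i\eta v$ and $u=W(1+w)+y$,
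$$\langle gb,u\rangle=\langle gW^*\Psi,1+w\rangle+O(\lambda^2\sqrt{\eta_0})+O(\lambda^3/\eta_0).$$
Split $w=\mathbb Ew+w^\perp$. Both parts are tame. We have $1+\mathbb Ew=\bar u+O(\lambda)$ in $L^2(dk)$. Since $\langle W1,b\rangle=0$ in each fibre, the mean of $W^*\Psi$ is $-\lambda^2\overline{\Sigma_{\eta_0}}$.

Hence, up to negligible terms,
$$\langle gb,u\rangle=-\lambda^2\int g\,\Sigma_{\eta_0}\bar u\;dx\,d\mathbf n+\langle gW^*\Psi,w^\perp\rangle .\tag{16}$$

### B. The fluctuating wave

We show that the last term of (16) is negligible. By Proposition 3, any $f$ with no component at $q=0$ satisfies
$$|\langle gf,w^\perp\rangle|\le C\lambda\,\big\|\gamma_\infty^{-1}|q|^{-1}gf\big\| .\tag{17}$$
Applying $W^*$ to the equation for $\Psi$ gives
$$W^*\Psi=\frac{i\eta_0}{L_0+i\eta_0}\,U1-\frac1{\zeta(L_0+i\eta_0)}\,\mathcal R^*\Psi .\tag{18}$$

*Single scattering.* Fix a spectral value $q\ne0$. Put $\tilde L=L_0/q^2$ and $\eta_1=\eta_0/q^2$. By (9), $\partial_x\tilde L\ge c$ and all $x$-derivatives of $\tilde L$ are bounded. For $f$ supported in $[-1,1]$ we claim that
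$$\Big\|\gamma_\infty^{-1}\frac{i\eta_1}{\tilde L+i\eta_1}f\Big\|\le C\min(1,\eta_1)^{1/2}\|f\|_{H^4}.\tag{19}$$
On $\xi\ge0$ the weight is $1$, and the multiplier has $L^2(-1,1)$ norm at most $C\min(1,\eta_1)^{1/2}$.

On $\xi<0$, write the multiplier as $\eta_1\int_0^\infty e^{i\mu\tilde L-\eta_1\mu}d\mu$. The phase $\mu\tilde L-\xi x$ has derivative at least $c\mu+|\xi|$. Four integrations by parts bound the Fourier transform of $e^{i\mu\tilde L}f$ by $C(1+\mu+|\xi|)^{-4}\|f\|_{H^4}$. Integration gives (19).

By (17), (19) and regularity, the first term of (18) contributes at most
$$C\lambda^2\Big(\int_0^1\min(1,\eta_0/r^2)\,r^{\alpha-3}\,dr\Big)^{1/2}.$$
This is negligible because $\alpha>2$.

*Multiple scattering.* Keep $\eta_0$ fixed. The family $(L_0-i\eta_0)^{-1}w^\perp$ is tame, with a constant depending on $\eta_0$, by the time integral used for $u$. So by (10), changing $\Psi$ by $\delta'\lambda$ in norm changes the contribution of the second term of (18) by at most $C_{\eta_0}\delta'\lambda^2$. By the Weierstrass theorem we may therefore replace $\Psi$ with a fixed polynomial in $L$ applied to $b$.

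Only the centered part $f$ of $\mathcal R^*\Psi$ contributes. It is now a finite combination, with smooth coefficients, of the centered symbols of $\mathcal R^*A^j\mathcal R$. These are regular by Lemma 2(b). Since $0\le\mathcal R^*A^j\mathcal R\le\mathcal R^*\mathcal R$, Lemma 2(d) gives $\|gf\|\le C\lambda^{4/3}$.

Interpolation with $\|gf\|_{H^2}\le C\lambda$ gives $\|gf\|_{H^1}\le C\lambda^{7/6}$. Splitting at $|q|=r$, we find
$$\big\||q|^{-1}gf\big\|_{H^1}\le C\big(\lambda r^{\alpha/2-1}+\lambda^{7/6}/r\big),$$
which is $o(\lambda)$ for $r=\lambda^{1/12}$. The prefactor in (18) is bounded on $H^1$, so (17) shows that the contribution is $o(\lambda^2)$.

Combining (15) and (16) by a partition of unity, we obtain, for smooth $g$ supported in the shell,
$$\lim_{\eta_0\to0}\limsup_{s\to\infty}\Big|\int g\,\big[(i\hat\eta+\Sigma_{\eta_0})\bar u-i\hat\eta\big]\,dk\Big|=0 .\tag{20}$$

### C. Inserting the tail

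Use (T) with $s^{-1/2}$ in place of $\kappa$, and put $E=s\omega^2$ and $E_0=k\cdot Dk$. Let $E_*=-\partial_t\log F_\kappa(t_*)$, where $t_*$ stays in a compact subset of $(0,\infty)$. Then
$$\int e^{-tE}(E-E_*)^2d\nu_k=F_\kappa(t)\Big[\partial_t^2\log F_\kappa(t)+\Big(\int_{t_*}^t\partial_t^2\log F_\kappa\Big)^2\Big].$$
Given the first limit in (T), the second is therefore equivalent to the weak convergence
$$\lambda^{-2}e^{-tE}(E-E_*)^2\,\nu_k\ \longrightarrow\ e^{-tE}m(k,E)\,dE\qquad\text{for all }t>0 .\tag{21}$$
Indeed, under either statement the square in the bracket is $O(\lambda^4)$, and the continuity theorem for Laplace transforms applies.

By the mean value theorem we may take $E_*=s\Omega^2$. By Vitali's theorem, $\zeta\to|\nabla_ke^{-E_0}|$. So (14) and (21) give, boundedly in $k$,
$$\Sigma_{\eta_0}(k)\to\int_0^\infty\frac1{a-i\eta_0}\,\frac{a^2}{(E-E_0)^2}\,e^{-2(E-E_0)}\,m(k,E)\,dE ,$$
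where $a=(e^{-E_0}-e^{-E})/\zeta$ takes its limiting value.

The measure multiplying $(a-i\eta_0)^{-1}$ has bounded mass by Lemma 2(a), and it has a Hölder density near $E_0$. By the Plemelj formula, the integral converges uniformly as $\eta_0\to0$ to a bounded function $\Sigma(k)$, with
$$\mathrm{Im}\,\Sigma=\pi J\,m(k,E_0),\qquad J=\frac{da}{dE}\Big|_{E_0}.$$

Now (20) shows that $\bar u\to i\hat\eta/(i\hat\eta+\Sigma)$ weak-$*$ in $L^\infty(dk)$, for each $\hat\eta>0$. On the other hand,
$$\bar u_k=\int\frac{-i\hat\eta}{a/\lambda^2-i\hat\eta}\,d\tilde\nu_k .$$
The limit is the same transform of the Cauchy law with center $-\mathrm{Re}\,\Sigma$ and half-width $\mathrm{Im}\,\Sigma$ (a point mass if the width is zero). These transforms determine a measure. So, jointly with $k$, the variable $a/\lambda^2$ converges in law to this Cauchy variable.

By (T), $\nu_k$ concentrates at $E_0$, so $\tilde\nu_k-\nu_k\to0$ in total variation. Also $a=2J\sqrt{E_0s}\,(\omega-\Omega)(1+o(1))$ in probability. Hence $s^{(1+\alpha)/2}(\omega-\Omega)$ has a Cauchy limit of half-width $\Gamma(k)$. Rescaling by $c_3$, and using the homogeneity of $\Gamma$, proves Theorem 2. ∎

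## VI. Examples

We return to unscaled lengths.

### A. Correlated springs

On the randomly shifted lattice, let the $d$ springs from $n$ to $n+e_j$ have strength $a_n$, where $(a_n)$ is stationary.

**Proposition 5.** *There is $\delta_d>0$ such that the following holds when $|a_n-1|\le\delta_d$.*

(i) *If $(a_n)$ satisfies a Poincaré inequality $\mathrm{Var}\,X\le C\,\mathbb E\sum_n|\partial X/\partial a_n|^2$, then $(\mathrm H_{d,4})$ holds.*

(ii) *Let $a_n=h(G_n)$, with $h\in C^1$ and $0<h'\le C$. Let $G$ be centered Gaussian with covariance $(1+|n|^2)^{-\alpha/2}$, where $2<\alpha<d$. Then $(\mathrm H_{\alpha,4})$ and (T) hold, and $\Gamma>0$.*

So Theorem 2 holds unconditionally in case (ii), and the exponent in Theorem 1 is sharp for $2<\alpha<d$.

*Proof of the fluctuation bounds.* Let $\mathsf w>0$ be a weight with $|\nabla\log\mathsf w|\le K/\sqrt s$, and put $\mathbf D=(\nabla,|z|^{1/2})$. For $s|z|\ge1$,
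$$\mathsf w(H+z)\mathsf w^{-1}=z-\Delta+\mathbf D^*\mathbf b\,\mathbf D,\qquad\|\mathbf b\|_{\ell^4\to\ell^4}\le\delta_d+C_K(s|z|)^{-1/2}.$$
By Mikhlin's theorem, $\mathbf D(z-\Delta)^{-1}\mathbf D^*$ is bounded on $\ell^4$, uniformly for $|\arg z|\le3\pi/4$. For small $\delta_d$ the Neumann series therefore converges when $|z|\ge C_K/s$. The contour formula for the semigroup gives
$$\|\mathsf w\nabla e^{-s'H}f\|_{\ell^4}\le C_K\,s'^{-1/2}\|\mathsf wf\|_{\ell^4}\qquad(0<s'\le s).$$

Let $X=R^{-d}\sum_ng(n/R)\psi_{k,s}(n)$, where $g$ is a Gaussian, possibly translated or modulated. Write $e_k(n)=e^{ik\cdot n}$. By Duhamel's formula, $\partial X/\partial a_n=R^{-d}Y_n$ with
$$Y=-\int_0^s\nabla e^{-s'H}\big(g(\cdot/R)e_{-k}\big)\cdot\nabla e^{-(s-s')H}e_k\;ds' .$$
Use the weights $|e_k|e^{2|n|/R}$ and $|e_{-k}|e^{-|n|/R}$ for the two factors. This gives the deterministic bound
$$R^{-d}\sum_ne^{2|n|/R}|Y_n|^2\le C_K .\tag{22}$$

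So the squared gradient of $X$ is at most $CR^{-d}$ in case (i). In case (ii), measured with the Gaussian covariance, it is at most $CR^{-\alpha}$. The Poincaré inequality, applied to the centered real and imaginary parts of $X$ and to their squares, gives the fourth moment bound. The random shift changes the conditional mean only by $O(e^{-cR^2})$.

*Proof of (T).* We use the qualitative homogenization theorem [16]. For real $k$ and $t>0$ it gives, in $L^2(\mathbb P)$,
$$\psi_{\kappa k,t/\kappa^2}\to e^{-t\,k\cdot Dk},\qquad\kappa^{-1}e_{-\kappa k}\nabla\big(e_{\kappa k}\psi_{\kappa k,t/\kappa^2}\big)\to i\,e^{-t\,k\cdot Dk}\,\mathsf Xk .$$
Here $\mathsf X$ is the identity plus the gradient of the corrector. The matrix $\mathsf B=\mathbb E[h'(G)\mathsf X^T\mathsf X]$ is positive definite.

Take $X$ with parameters $\kappa k$, $t/\kappa^2$ and $R=1/\kappa$, and write $g(x)=\int\tilde g(q)e^{-iq\cdot x}dq$. Insert the limits above in the formula for $Y$. Dominated convergence and the ergodic theorem show that $h'(G_n)Y_n$, as a function of $x=\kappa n$, converges weakly in probability to
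$$\bar Y(x)=\int\tilde g(q)e^{-iq\cdot x}\,\mathsf a_t(q)\,dq,\qquad\mathsf a_t(q)=p\cdot\mathsf Bk\;\frac{e^{-tE}-e^{-tE_0}}{E-E_0}.$$
Here $p=k+q$, $E=p\cdot Dp$ and $E_0=k\cdot Dk$.

The rescaled covariance converges in $L^1_{\rm loc}$ to $|x|^{-\alpha}$, and is dominated by a multiple of it. This kernel defines a compact form on the weighted space in (22). The Gaussian Poincaré inequality therefore gives
$$\mathrm{Var}\Big(X-\kappa^d\sum_n\bar Y(\kappa n)G_n\Big)=o(\kappa^\alpha).$$
Consequently, the rescaled power spectrum of a centered combination $\kappa^{-\alpha/2}\sum_jc_j\psi_{\kappa k,t_j/\kappa^2}$ converges vaguely to $c\,|q|^{\alpha-d}\,|\sum_jc_j\mathsf a_{t_j}(q)|^2dq$.

Apply this to $e^{-t'H_{\kappa k}/\kappa^2}\phi_{t/\kappa^2}$, for small $t$ and any $t'>0$. By Lemma 1 and (7), no mass escapes to large $q$. The mean of this field is $o(\kappa^{\alpha/2})$, because $\phi$ has mean zero and $\psi_{\kappa k,t'/\kappa^2}$ tends to a constant. So its squared norm, divided by $\kappa^\alpha$, tends to
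$$\int e^{-2(t+t')E}\Big(\frac{e^{-tE}-e^{-tE_0}}{E-E_0}\Big)^2m(k,E)\,dE,$$
where
$$m(k,E)=c\int(p\cdot\mathsf Bk)^2\,|p-k|^{\alpha-d}\,\delta(E-p\cdot Dp)\,dp .$$
The continuity theorem in $t'$ gives (21), with $e^{-tE_*}=\theta_{t/\kappa^2}$, at all times larger than $2t$. As $t$ is arbitrarily small, (T) follows. Since $\alpha>2$, the function $m$ is locally Lipschitz, and $m(k,E_0)>0$. ∎

### B. A tail without damping

Let $d\ge3$. Let $G$ be the lattice Gaussian free field, whose covariance is the Green function $\mathsf g$. Displace site $n$ of the shifted lattice by $\mathbf d_n=\frac1{20}e_1\sin G_n$. Join sites at distance at most $1.2$ by unit springs. This is a Euclidean random matrix, and its springs join exactly the lattice neighbours.

Thus $H$ is the lattice Laplacian in the labels $n$. The line $\nu_k$ has an atom of mass at least $|\mathbb Ee^{ik\cdot\mathbf d_0}|^2\ge1-k^2$, so the sound peak is undamped.

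The displacements have covariance $c\sinh\mathsf g$. With $p_t$ the lattice heat kernel,
$$Z(t)=-\frac cd\,\partial_t^2\sum_np_t(n)\sinh\mathsf g(n).$$
The linear part of $\sinh$ contributes $(c/d)\,\partial_tp_t(0)$. The remainder is $O(\mathsf g^3)$, which lies in $\ell^r$ for each $r>1$ and contributes $O(t^{-2-d/(2r)})$. Hence $Z(t)\sim-c't^{-(d+2)/2}$ with $c'>0$.

### C. Anomalous damping without a tail

A vanishing VAF is familiar from random trap models [17]. It also occurs with equal masses. On the shifted lattice, give the spring from $n$ to $n+e_1$ the strength $a_{n_2}$, and all other springs the strength $1$. Let the $a_j$ be independent, with density $\varphi^2$, where $\varphi\in C_c^\infty(1,2)$. The drift vanishes, so $Z\equiv0$.

For small $k$ with $|k_1|\ge|k|/2$, we claim that no interval of length $ck^2$ carries 99% of $\nu_k$.

Adding $\delta\le1$ to all the $a_j$ adds $\delta\epsilon_1$ to $\omega^2$, where $\epsilon_1=2-2\cos k_1$. The mean wave then becomes
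$$I_\delta=\int\cos\big(t\sqrt{\omega^2+\delta\epsilon_1}\big)\,d\nu_k .$$
The wave at the origin has mean square at most $1$. Truncating the Taylor series of the cosine shows that, up to $e^{-t}$, it depends on only $Ct$ of the $a_j$. The shift moves their joint law by a Hellinger distance at most $C\delta\sqrt t$. Hence $|I_\delta-I_0|\le C\delta\sqrt t+2e^{-t}$.

Suppose that 99% of $\nu_k$ lies within $1/(100t)$ of some $\omega_0$, where $t=M/k^2$. Then $\omega_0\le C|k|$, and $I_\delta$ is within $0.03$ of $\cos(t\sqrt{\omega_0^2+\delta\epsilon_1})$. This cosine runs through a full period as $\delta$ goes from $0$ to $C/(t|k|)$. So $1\le CM^{-1/2}+Ce^{-t}$, which is false for large $M$. This proves the claim.

## VII. Conclusion

The continuation from diffusion to sound proposed in [1] is valid in uniformly elliptic, finite-range networks, once the tail is taken at finite wave vector and the line is averaged over $k$. For $d\ge3$, central limit fluctuations of the heat flow already give the Rayleigh upper bound and exclude a $k^2$ width. With fourth moments and hypothesis (T), the tail fixes the Lorentzian width. The VAF by itself neither forces damping nor bounds it.

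The theorems say nothing about an individual wave vector. They do not cover Poisson sites, which have arbitrarily large voids, and they do not give the line shape at $\alpha=2$. We have verified (T) only for the long-range springs of Proposition 5(ii). For any other network in our class, what remains to be checked is a property of its heat equation.
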